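# The exact asymptotic minimax risk for efficiency scores under convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit distribution of a DEA efficiency score depends on the technology through a single scale parameter. We prove that the same parameter determines the best accuracy attainable by any estimator. Consider a convex, free disposable technology with $p$ inputs and $q$ outputs, and a density that is continuous and positive at the relevant part of the frontier. Let the loss be the $r$-th power of the error, $1\le r<p+q+1$, integrated over a compact set of interior units. Then the normalized local minimax risk converges to a universal constant times the integral of the $r$-th power of the scale parameter. No smoothness of the frontier is needed. One estimator attains this limit at all such technologies, with the density unknown in a given compact class. The constant is characterized by a Poisson problem, but is not evaluated in closed form. For absolute error, under the smoothness and curvature assumption of Jeong (2004), neither DEA nor its bias-corrected version attains it.

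KEYWORDS. Frontier estimation, data envelopment analysis, local asymptotic minimax risk, exact constant, adaptation, Monge–Ampère measure.

## 1 Introduction

The efficiency score $\theta(x,y)$ of a unit with inputs $x\in\mathbb R^p_+$ and outputs $y\in\mathbb R^q_+$ locates the unit relative to the frontier of an unknown production set. When this set is convex, the score is usually estimated from $n$ observed units by data envelopment analysis (DEA). We ask how accurately the scores can be estimated at all, and whether DEA reaches that accuracy. Put $d=p+q$.

So far the answer has been given in terms of rates. Korostelev, Simar and Tsybakov (1995) established the minimax rate optimality of DEA as a set estimator. Brunel (2016) proved that $n^{-2/(d+1)}$ is the minimax rate over all convex supports; see also the survey by Brunel (2018). Kneip, Park and Simar (1998) obtained this rate for DEA scores. Their limit distribution is due to Gijbels, Mammen, Park and Simar (1999), Jeong and Park (2006) and Kneip, Simar and Wilson (2008). For a smooth, curved frontier, Jeong (2004) brought it to the form

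$$n^{2/(d+1)}\{\hat\theta_{\rm DEA}(x,y)-\theta(x,y)\}\ \Rightarrow\ \sigma(x,y)\,Z,\qquad \sigma=\kappa/|x|.\tag{1}$$

The law of $Z$ depends only on $d$, and $\kappa$ combines the curvature and the density at the frontier. In Jeong's simulation, the bias correction based on (1) divides the mean squared error by about 18. Estimators with the same rate can thus differ greatly, and a benchmark at the level of constants is needed.

This paper supplies the benchmark. For $1\le r<d+1$, under Assumptions 1–3 below, we prove that

$$\inf_{\hat\theta}\ \sup\ n^{2r/(d+1)}\,E\int|\hat\theta-\theta|^r\omega\ \longrightarrow\ C_{d,r}\int\sigma^r\omega .$$

Here $\omega$ is a weight on a compact set of interior units, and the supremum is over a slowly shrinking neighborhood of the true model. The frontier may have kinks and flat pieces. A single estimator attains the limit at every model, without knowing the curvature or the density. So $\sigma$ plays the role that the inverse square root of the Fisher information plays in a parametric model. The estimator is meant to prove attainability: its tuning sequence comes from a compactness argument, and we do not offer it as a finished algorithm.

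Exact minimax constants are known for several smoothness classes, beginning with Pinsker (1980). For convex sets, Schütt (1994) found the exact asymptotic risk of one estimator, the convex hull. Baldin and Reiß (2016) found the best unbiased estimator of the volume in a Poisson model. We know of no earlier exact minimax risk for a convex boundary itself, even for $d=2$.

## 2 DEA Estimator

Choose units so that the data lie in $\mathcal B=[0,1]^d$, and let $\Psi\subset\mathcal B$ be the set of feasible pairs $(x,y)$.

ASSUMPTION 1. $\Psi$ is nonempty, compact and convex. If $(x,y)\in\Psi$, $(x',y')\in\mathcal B$, $x'\ge x$ and $y'\le y$, then $(x',y')\in\Psi$.

These sets form a compact space $\mathcal T$ under the Hausdorff distance. The input efficiency score is

$$\theta(x,y)=\inf\{t>0:(tx,y)\in\Psi\}.$$

The DEA estimator $\hat\Psi$ is the smallest member of $\mathcal T$ that contains the observations, and $\hat\theta_{\rm DEA}$ is its score, truncated at 1.

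Throughout, $1\le r<r_1<d+1$ are fixed, and

$$m=d-1,\qquad A=n^{1/(d+1)},\qquad \alpha=r/(d+1).$$

The volume of a set $V$ is $|V|$. For a cube $V$, $2V$ and $3V$ are its concentric enlargements. The letter $c$ denotes positive constants that may change from line to line.

## 3 Main Results

### 3.1 Reduction to a convex function

Let $\mathcal F$ be a given set of nonnegative continuous functions on $\mathcal B$ that is compact in the supremum norm, for example a Hölder ball of any exponent. Let $\omega\ge0$ be continuous, with nonempty compact support $\mathcal E$ in the interior of $\mathcal B$.

ASSUMPTION 2. The observations are iid with density $f=\varphi 1_\Psi/\int_\Psi\varphi$, where $\varphi\in\mathcal F$.

ASSUMPTION 3. $\mathcal E$ lies in the interior of $\Psi$. For $(x,y)\in\mathcal E$ we have $\theta(x,y)>0$ and $\varphi(\theta(x,y)x,y)>0$.

The pairs $P=(\Psi,\varphi)$ satisfying Assumptions 1–3 form an open subset $\mathcal P$ of the compact metric space $\mathcal T\times\mathcal F$. The normalized risk is

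$$R_n(\hat\theta,P)=A^{2r}E_P\int|\hat\theta-\theta|^r\omega .$$

We use the rotation of Jeong (2004), with the fixed direction $e=(1,\dots,1)/\sqrt p$. Let $w=x\cdot e$, and let $z\in\mathbb R^m$ consist of $y$ and the coordinates of $x$ in $e^\perp$. The frontier is the convex function

$$g(z)=\inf\{w:(z,w)\in\Psi\}.$$

By Alexandrov's theorem, $g$ has a second order Taylor expansion at almost every point of its domain. Write $g_2=\frac12\nabla^2g$ and

$$\kappa(z)=\{\det g_2(z)/f(z,g(z))^2\}^{1/(d+1)}.$$

Let $\nu$ be the unit normal and $\mathcal K$ the Gauss curvature at the frontier point $(\theta x,y)$, and evaluate $f$ at that point. Define

$$\sigma(x,y)=\frac{(2^{-m}\mathcal K/f^2)^{1/(d+1)}}{|\nu\cdot(x,0)|},\qquad I(P)=\int\sigma^r\omega .$$

Since $\det\nabla^2g=\mathcal K\,|\nu\cdot(e,0)|^{-(d+1)}$, we have

$$\sigma=\kappa/\beta,\qquad \beta=|\nu\cdot(x,0)|\,/\,|\nu\cdot(e,0)|.\tag{2}$$

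Jeong's choice $e=x/|x|$ gives $\beta=|x|$, so this is the $\sigma$ of (1).

Fix $P\in\mathcal P$, and let $F$ be the compact set of $z$-coordinates of the points $(\theta x,y)$, $(x,y)\in\mathcal E$. By Assumptions 1 and 3, it lies in the interior of the domain of $g$. Let $D$ be the union of finitely many small grid cubes near $F$, with $F$ in its interior. If the cubes are small enough, there is $a>0$ such that the following holds over the tripled cubes, for all $P'$ near $P$:

- the band $\{g'\le w\le g'+a\}$ lies in $\Psi'$ and in the interior of $\mathcal B$;
- the density of $P'$ is at least $a$ on this band;
- the functions $g'$ are uniformly Lipschitz, and $g'\to g$ uniformly as $P'\to P$.

The constants in Lemmas 1, 2 and 6 are uniform on a neighborhood of $P$.

Let $\bar\Psi\in\mathcal T$ have a frontier $\bar g$ that is uniformly close to $g$ on $D$. For $(x,y)\in\mathcal E$, the function

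$$t\mapsto w(tx,y)-\bar g(z(tx,y))\tag{3}$$

is concave near $\theta(x,y)$. Its slopes have the form $\pi\cdot x$, where $\pi\cdot e=1$ and, by free disposability, $\pi\ge0$. They therefore lie between two positive constants, and the zero $\bar\theta$ of (3) is uniformly close to $\theta$. Let $\bar\beta$ be the right slope at this zero, and put $\bar z=z(\bar\theta x,y)$.

**Lemma 1.** *(a) There is a function $0\le \bar v\le c$, vanishing outside a small neighborhood of $F$, such that for all measurable $H\ge0$*

$$\int H(\bar z)\,\bar\beta^{-r}\omega\,dx\,dy=\int H\bar v\,dz .$$

*If $v$ denotes this function for $\bar g=g$, then $\bar v\to v$ almost everywhere as $\bar g\to g$, and $I(P)=\int\kappa^rv<\infty$.*

*(b) Let $g'$ be a second frontier close to $g$, with score $\theta'$. If $\theta^*$ and $g^*$ are related by*

$$\theta^*=\bar\theta-(\bar g-g^*)(\bar z)/\bar\beta,\tag{4}$$

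*then*

$$\theta^*-\theta'=(g^*-g')(\bar z)/\bar\beta+\zeta\cdot(\bar g-g')(\bar z),\tag{5}$$

*where $|\zeta|\le c$, and $\zeta\to0$ for almost every $(x,y)\in\mathcal E$ as $\bar g,g'\to g$.*

*Proof.* (a) Let $(\bar x(z),y(z))$ be the point $(z,\bar g(z))$ in the original coordinates. The map $(z,t)\mapsto(\bar x(z)/t,y(z))$ is a bi-Lipschitz parametrization of a neighborhood of $\mathcal E$, with Jacobian $t^{-p}\bar\beta$. Hence $\bar v(z)=\int\omega\bar\beta^{1-r}t^{-p}dt$. Subgradients of $\bar g$ converge to $\nabla g$ wherever $g$ is differentiable, so $\bar v\to v$ there. The formula for $I(P)$ follows from (2). It is finite because $\det g_2$ is locally integrable and $\alpha<1$.

(b) The function (3) formed with $g'$ vanishes at $\theta'$ and equals $(\bar g-g')(\bar z)$ at $\bar\theta$. Thus $(\bar g-g')(\bar z)=\beta^\circ(\bar\theta-\theta')$, where $\beta^\circ$ is an average of its slopes between these points. This gives (5) with $\zeta=1/\beta^\circ-1/\bar\beta$. Both $\beta^\circ$ and $\bar\beta$ tend to $\beta$ if $g$ is differentiable at $z(\theta x,y)$. ∎

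Let $\hat g$ be the DEA frontier, truncated at $\sqrt p$. Then $\hat g\ge g$. For fixed $\varepsilon>0$, we have $\sup_D(\hat g-g)\le\varepsilon$ as soon as each of finitely many small cells in the band contains an observation. This fails with exponentially small probability. Our estimators are bounded, so such events will be ignored. In particular we may treat $\hat g$ as convex on $D$.

The next bound requires no smoothness. Its first step is taken from Bárány and Larman (1988). Its second step uses exponential tilting, as in Klartag (2006).

**Lemma 2.** *Uniformly in $n$ and on a neighborhood of $P$,*

$$E\int_D\{A^2(\hat g-g)\}^{r_1}dz\le c .$$

*Proof.* We may take $D$ to be one cube. Let $D_*$ be its translate centered at 0. For $z\in D$ and $0<t\le a/2$ put

$$S(z,t)=\{u\in D_*:\ g(z+u)+g(z-u)-2g(z)\le t\}.$$

Consider the set of points $(z+u,\ g(z)+t+s)$ with $u\in S(z,t)$ and

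$$\big|s-\tfrac12\{g(z+u)-g(z-u)\}\big|\le t/2 .$$

It lies in the band, has volume $t|S(z,t)|$, and is symmetric about $(z,g(z)+t)$. Since $f\ge a$ there, the sample contains a Binomial$(n,at|S(z,t)|)$ number of independent uniform points of this set. By Wendel (1962), the hull of $k\ge1$ such points misses the center with probability $2^{1-k}\sum_{j<d}\binom{k-1}j\le c(3/4)^k$. Therefore

$$\Pr\{\hat g(z)-g(z)>t\}\le c\exp\{-nat|S(z,t)|/4\}.\tag{6}$$

For $\xi\in\mathbb R^m$, consider the density on $3D$ proportional to $\exp\{(\xi\cdot z-g(z))/t\}$. Let $z_\xi$ be its mean and $\Sigma_\xi$ its covariance. The mean map $\xi\mapsto z_\xi$ of this exponential family is a diffeomorphism onto the interior of $3D$, with derivative $\Sigma_\xi/t$.

A log-concave density with mean 0 and identity covariance is bounded above everywhere, and bounded below on a ball around 0, with positive bounds and radius depending only on $m$ (Lovász and Vempala, 2007). This has two consequences when $z_\xi\in D$.

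First, $\xi\cdot(z-z_\xi)\le g(z)-g(z_\xi)+ct$ for all $z\in3D$, so $|\xi|\le c$. Second, the second difference of $g$ at $z_\xi$ is at most $ct$ on an ellipsoid whose volume is a constant times $(\det\Sigma_\xi)^{1/2}$. By convexity, a fixed contraction of this ellipsoid lies in $S(z_\xi,t)$. Hence $\det\Sigma_\xi\le c|S(z_\xi,t)|^2$.

Changing variables from $z$ to $\xi$ now gives, for all $s>0$,

$$|\{z\in D:|S(z,t)|\le s\}|\le c\,s^2t^{-m}.$$

Integrating (6) over $D$, we obtain

$$\int_D\Pr\{\hat g-g>t\}\,dz\le c\,n^{-2}t^{-m-2}=c\,(A^2t)^{-(d+1)}.$$

Since $\hat g-g$ is bounded, this extends to all $t>0$. The lemma follows because $r_1<d+1$. ∎

### 3.2 Lower bound

The constant $C_{d,r}$ comes from the following problem. Let $0<\delta\le1/(10m)$ and $\eta=\delta^{m+2}$. Let $\mathcal H_\delta$ be the set of convex functions $h$ on $[-1,1]^m$ with $|h(u)-|u|^2|\le\eta$. One observes a Poisson process of intensity $\lambda$ on

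$$\{(u,t):u\in[-1,1]^m,\ h(u)\le t\le|u|^2+\eta\}.$$

Define

$$M(\lambda,\delta)=\inf_T\sup_{h\in\mathcal H_\delta}2^{-m}E_h\int_{[-1+\delta,\,1-\delta]^m}|T-h|^r\,du,\qquad C(\delta)=\sup_{\lambda>0}\lambda^{2\alpha}M(\lambda,\delta).$$

We may restrict $T$ by $|T-|u|^2|\le\eta$. All the laws have bounded densities with respect to the law $P_*$ for $h=|u|^2-\eta$. The rules $T$ form a weakly compact convex subset of $L^2(P_*\otimes du)$, on which each risk is convex and weakly lower semicontinuous. By the minimax theorem (Sion, 1958), the infimum is attained and equals the supremum of the Bayes risks over finitely supported priors. Randomization does not help, since the loss is convex. Also $M(\lambda,\delta)>0$, because the empty configuration has positive probability under every $h$.

Given a quadratic polynomial $Q(z)=z\cdot Bz+\text{affine}$ with $B$ positive definite, a center $z_0$ and $\rho>0$, consider the affine change of variables

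$$z=z_0+\rho B^{-1/2}u,\qquad w=Q(z)+\rho^2(t-|u|^2).\tag{7}$$

Call the image $W$ of $[-1,1]^m$ a *window*, and the image of $[-1+\delta,1-\delta]^m$ its *core*. An intensity $\Lambda$ in $(z,w)$ becomes $\lambda=\Lambda\rho^{m+2}(\det B)^{-1/2}$ in $(u,t)$. Equivalently,

$$\rho^{2r}=\lambda^{2\alpha}(\det B/\Lambda^2)^\alpha.\tag{8}$$

In the next lemma, $g$ may be any convex function that is finite near a finite union $D$ of grid cubes. The function $f\ge0$ need only be bounded, and continuous and positive on a band above the graph of $g$ over $D$. The weight $v\ge0$ is bounded and measurable. Pasting many affine copies of one piece into a convex surface is a familiar device in the theory of affine surface area; compare Ludwig and Reitzner (1999).

**Lemma 3.** *Let $0<J<(1-\delta)^rC(\delta)\int_D\kappa^rv$. There are finite sets $\mathcal G_n$ of convex functions $g'$ such that:*

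*(i) $0\le g'-g\le cA^{-2}$, and $g'=g$ outside the interior of $D$;*

*(ii) at a point where $g'>g$, every subgradient of $g'$ is a subgradient of $g$ at some point of $D$;*

*(iii) if one observes a Poisson process of intensity $nf1\{w\ge g'(z)\}$, then*

$$\liminf_n\ \inf_{g^*}\max_{g'\in\mathcal G_n}A^{2r}E\int_D|g^*-g'|^rv\ \ge J .$$

*Proof.* Choose $\lambda$, a finitely supported prior on $\mathcal H_\delta$ with Bayes risk $M_0$, and a compact set $S\subset D$, such that

$$(1-\delta)^r\lambda^{2\alpha}M_0\int_S\kappa^rv>J.\tag{9}$$

By the theorems of Lusin and Egorov, we may require that on $S$ the matrix $g_2$ is continuous and positive definite and the Taylor expansion of $g$ is uniform.

*Windows.* Cut $D$ into small cubes, independently of $n$. In each cube that meets $S$, let $B$ be the value of $g_2$ at one of its points in $S$. Let $f^+$ be a constant slightly larger than the maximum of $f(z,g(z))$ on the cube. Define $\rho$ by (8) with $\Lambda=nf^+$, so that $\rho$ has order $1/A$.

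Tile space by windows with these $B$ and $\rho$, and retain those that meet $S$ and lie in the interior of the cube. The retained windows cover $S$ up to volume $o(1)$. If the cubes are small and $n$ is large, then on each retained window $g$ is within $\eta\rho^2$ of a quadratic $Q$ with matrix $B$. In the coordinates (7) this says $|g-|u|^2|\le\eta$.

*Pasting.* Put $\chi(u)=(2m)^{-1}\prod_i(1-u_i^2)$. Its Hessian has norm at most 2 on $[-1,1]^m$, so $|u|^2+\chi$ is convex. For $h\in\mathcal H_\delta$, the function

$$h^\sharp=(1-\delta)h+\delta(|u|^2+\chi)-3\eta$$

is convex, and

$$\delta\chi-4\eta\le h^\sharp-|u|^2\le\delta\chi-2\eta .$$

Near the boundary of the window $\delta\chi<\eta$, so $h^\sharp<g$. On the core $\delta\chi\ge\delta^{m+1}/(2m)\ge5\eta$, so $h^\sharp\ge g$.

Draw $h$ from the prior independently for each window. Set $g'=\max(g,h^\sharp)$ on the windows and $g'=g$ elsewhere. This function is locally convex, hence convex, and it satisfies (i). Let $\mathcal G_n$ be the set of its possible values.

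For (ii), let $l$ be an affine function supporting $g'$ at a point of a window where $g'>g$. Then $l-g$ is positive at that point and nonpositive on the boundary of the window. So it has an interior maximum, where the slope of $l$ is a subgradient of $g$.

*Bayes risk.* Fix a window and condition on the functions drawn in the other windows. The data can then be generated from the Poisson problem for $h$ as follows. Apply the map $t\mapsto(1-\delta)t+\delta(|u|^2+\chi)-3\eta$, which raises the intensity, and then (7). Thin to intensity $nf$ and delete the points below $g$. Finally add independent points in the remaining region, whose law does not involve $h$.

On the core, $g'$ equals $(1-\delta)\rho^2h$ plus a known function. By (8), the Bayes risk for $A^{2r}\int_W|g^*-g'|^r$ is therefore at least

$$A^{2r}(1-\delta)^r\rho^{2r}|W|M_0=(1-\delta)^r\lambda^{2\alpha}M_0\,\{\det B/(f^+)^2\}^\alpha|W| .$$

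By (i) we may assume $A^2|g^*-g'|\le c$, with $c$ independent of the size of the cubes. Hence $v$ may be replaced by a continuous approximation in $L^1$ at arbitrarily small cost. Summing over the windows gives, in the limit, at least the left side of (9), up to an error that is arbitrarily small when the cubes are small. ∎

### 3.3 An efficient estimator

A frontier near $g$ may have structure at every scale, so no fixed window size is suitable. The next lemma shows that a bounded number of sizes is enough.

Put $\gamma=\delta^{m+6}/3$. Let $\mathcal Q$ be the set of quadratics whose matrix has all its eigenvalues in $[\delta,\delta^{-2}]$. Call a closed cube $V$ of side $\ell$ *good* for $G$ if $\sup_{2V}|G-Q|<\gamma\ell^2$ for some $Q\in\mathcal Q$. The Laplacian $\Delta G$ of a convex function is a positive measure.

**Lemma 4.** *There is $k=k(\delta,m)$ with the following property. Let $U$ be an open cube, let $G-\delta|z|^2$ be convex on $U$, and let $\Delta G(U)\le|U|/\delta$. Then the good dyadic subcubes $V$ of generation at most $k$, with $2V\subset U$, cover a fraction at least $1-\delta$ of $U$.*

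*Proof.* By scaling, let $U$ be the unit cube. Suppose that for each $k$ there is a counterexample $G_k$. The Hessians of the $G_k$ have bounded total variation. By Poincaré's inequality, the $G_k$ are bounded in $L^1$ after subtracting affine functions. By convexity, a subsequence converges locally uniformly to some $G$ that satisfies the hypotheses.

Almost everywhere, the eigenvalues of $\frac12\nabla^2G$ are at least $\delta$. By Markov's inequality they are at most $\delta^{-2}$ outside a set of volume $\delta/2$. At every remaining point with a Taylor expansion, all sufficiently small dyadic cubes containing the point are good for $G$. So finitely many good cubes cover volume more than $1-\delta$. These cubes are also good for $G_k$ far along the subsequence, a contradiction. ∎

Let $\mu_g(V)=2^{-m}|\partial g(V)|$ be the Monge–Ampère measure of $g/2$. It is weakly continuous under locally uniform convergence (Gutiérrez, 2001). Its absolutely continuous part has density $\det g_2$ (McCann, 1997). The next lemma is a form of the upper semicontinuity of affine surface area (Lutwak, 1991).

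**Lemma 5.** *Let convex functions $g_n$ converge uniformly to $g$ near $D$, and let $H_n\ge0$ satisfy $H_n\,dz\le\mu_{g_n}$ on $D$. For bounded measurable $v\ge0$,*

$$\limsup_n\int_DH_n^\alpha v\le\int_D(\det g_2)^\alpha v .$$

*Proof.* The functions $H_n^\alpha$ are bounded in $L^{1/\alpha}(D)$. Along a subsequence realizing the upper limit, they converge weakly to some $H^\alpha$. For continuous $\psi\ge0$ supported in the interior of $D$, weak lower semicontinuity gives

$$\int\psi H\le\liminf\int\psi H_n\le\int\psi\,d\mu_g .$$

Hence $H\le\det g_2$ almost everywhere. ∎

We now define an estimator with parameters $\delta$ and $L\ge1$.

1. **Pilot.** Let $\tilde g$ be the DEA frontier of the first $\lceil\delta n\rceil$ observations. With $\tau=1/\log n$, let $\tilde f(z)$ be $\tau^{-d}$ times the fraction of these observations in the cube of side $\tau$ centered at $(z,\tilde g(z)+\sqrt\tau)$.

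2. **Added curvature.** Replace each $(z_i,w_i)$ by $(z_i,w_i+\delta|z_i|^2)$. This preserves volume. The frontier becomes $G=g+\delta|z|^2$, and the pilot becomes $\tilde G=\tilde g+\delta|z|^2$.

3. **Choice of scale.** Take a grid of cubes of side $2^kL/A$ and their dyadic subcubes of generation at most $k$. Accept a subcube $V$ of side $\ell$ if $\sup_V|\tilde G-Q|<2\gamma\ell^2$ for some $Q\in\mathcal Q$. Take the first such $Q$ in a fixed dense sequence, and let $B$ be its matrix. Keep the maximal accepted cubes.

4. **Local estimation.** In a kept cube, use the windows of a tiling (7) with $\rho=\delta^2\ell$ that lie inside the cube. Define $\lambda$ by (8) with $\Lambda=(1-\delta)n\tilde f(z_0)$, rounded up to a positive multiple of $1/n$. Apply a minimax rule for $M(\lambda,\delta)$ to the non-pilot observations over the window with $|t-|u|^2|\le\eta$. Transform back and subtract $\delta|z|^2$. This defines $g^*$ on the cores. Elsewhere put $g^*=\hat g$.

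5. **Scores.** Define $\theta^*_{\delta,L}$ by (4) with $\bar g=\hat g$, truncated to $[0,1]$. Where (4) is undefined, use the value 1.

Put

$$I_\delta(P)=\int\{\det(g_2+\delta\,\mathrm{Id})/f(z,g(z))^2\}^\alpha\, v\,dz .$$

**Lemma 6.** *If $P_n\to P\in\mathcal P$, then*

$$\limsup_nR_n(\theta^*_{\delta,L},P_n)\le(1-\delta)^{-r}C(\delta)I_\delta(P)+c\,\delta^{1-r/r_1}+c_\delta L^{-2(r_1-r)}.\tag{10}$$

*Here $c$ does not depend on $\delta$ or $L$, and $c_\delta$ does not depend on $L$.*

*Proof.* Let $g_n$ be the frontier under $P_n$, and put $G_n=g_n+\delta|z|^2$. We work on a compact neighborhood $D_0$ of $F$ in the interior of $D$. For large $n$, all grid cubes meeting $D_0$ lie in $D$. Lemma 2, applied to the pilot, gives

$$E\int_D\{A^2(\tilde G-G_n)\}^{r_1}\le c_\delta.\tag{11}$$

Call a kept cube *sound* if $\sup_V|G_n-Q|\le3\gamma\ell^2$, and *faulty* otherwise. Note that $3\gamma\ell^2=\eta\rho^2$.

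*Faulty cubes.* Since $G_n\le\tilde G<Q+2\gamma\ell^2$ on a kept cube, a faulty cube contains a point $z_1$ with $G_n(z_1)<Q(z_1)-3\gamma\ell^2$. For $z=(1-s)z_1+sz_2$ with $z_2\in V$, convexity gives

$$G_n(z)\le Q(z)-3\gamma\ell^2+s(m\delta^{-2}+5\gamma)\ell^2 .$$

Choose $s=s(\delta)$ so that the last term equals $\gamma\ell^2/2$. Then $\tilde G-G_n\ge\gamma\ell^2/2$ on a fraction $s^m$ of $V$. By (11),

$$E\sum_{V\text{ faulty}}|V|(A^2\ell^2)^{r_1}\le c_\delta .$$

As $A\ell\ge L$, the faulty cubes have expected total volume at most $c_\delta L^{-2r_1}$. On the cores inside them, $|g^*-g_n|\le5\gamma\ell^2+\tilde G-G_n$. So the expected integral of $|A^2(g^*-g_n)|^{r_1}$ over these cores is at most $c_\delta$. By Hölder's inequality, they contribute at most $c_\delta L^{-2(r_1-r)}$ to the normalized risk of order $r$.

*The part outside the cores.* We have $\Delta G_n(D)\le c$. So the grid cubes that violate the hypothesis of Lemma 4 have total volume at most $c\delta$. In the others, good cubes cover all but a fraction $\delta$.

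Suppose that $V$ is good for $G_n$, with quadratic $Q$, but is not accepted. Then $\tilde G-Q\ge2\gamma\ell^2$ at some $z_1\in V$. If $|u|\le\delta(\gamma/2)^{1/2}\ell$, convexity of $\tilde G$ shows that $\tilde G-Q\ge3\gamma\ell^2/2$ at one of the points $z_1\pm u$. Thus $\tilde G-G_n\ge\gamma\ell^2/2$ on a fraction of $2V$ that depends only on $\delta$ and $m$. Apply (11) to each generation and sum. These cubes have expected total volume at most $c_\delta L^{-2r_1}$.

An accepted cube lies in a kept one. A window has diameter at most $2\sqrt m\,\delta^{3/2}\ell$, so the cores cover all but a fraction $c\delta$ of each kept cube. Altogether, the part of $D_0$ outside the cores has expected volume at most $c\delta+c_\delta L^{-2r_1}$. There $g^*=\hat g$. By Lemma 2 and Hölder's inequality, its contribution is bounded by the last two terms of (10).

*Sound cubes.* Here $A^2|g^*-g_n|$ is bounded on the cores by a constant depending on $\delta$ and $L$. Combined with the preceding steps, this gives

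$$\limsup_nE\int_{D_0}|A^2(g^*-g_n)|^{r_1}<\infty.\tag{12}$$

The cubes of Step 1 lie above the frontier for large $n$, and the empirical measure has error $O_p(n^{-1/2})$ uniformly over cubes. Hence $\tilde f(z)\to f(z,g(z))$ in probability, uniformly on $D_0$. By the boundedness just noted, we may restrict attention to pilot samples for which this error is at most a suitable deterministic $o(1)$.

Condition on such a pilot. In every window of a sound cube, (7) turns $G_n$ into some $h\in\mathcal H_\delta$. The values of $\lambda$ stay in a compact subset of $(0,\infty)$. The points used in Step 4 form a binomial process on a set of probability $O(1/n)$, with intensity $\lambda+o(1)$ above $h$. Its law is within $o(1)$, in total variation, of that of the Poisson problem, uniformly over the windows. By (8), the conditional expectation of $\int_{\rm core}|A^2(g^*-g_n)|^r$ is at most

$$\Big[(1-\delta)^{-2\alpha}C(\delta)\{\det B/f(z_0,g(z_0))^2\}^\alpha+o(1)\Big]|W|.\tag{13}$$

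If $u_0\in[-1+\delta,1-\delta]^m$, then $h(u)-2u_0\cdot u$ has an interior minimum, because $\delta^2>2\eta$. So $2u_0$ is a subgradient of $h$ at an interior point. In the original coordinates this gives

$$\mu_{G_n}(\operatorname{int}W)\ge(1-\delta)^m\det B\,|W| .$$

Thus $H_n=(1-\delta)^m\sum_W\det B\,1_W$, summed over the windows in sound cubes, satisfies $H_n\,dz\le\mu_{G_n}$ for every pilot sample. Lemma 5 holds for every such sequence, hence uniformly over pilot samples.

Sum (13) against a continuous weight and apply Lemma 5 to $G_n\to g+\delta|z|^2$. Since $2\alpha+m\alpha=r$, this gives the first term of (10) for that weight. By (12) and Hölder's inequality, we may pass from continuous weights to $v$. So the right side of (10) bounds $\limsup A^{2r}E\int|g^*-g_n|^rv$.

*Scores.* Use (5) with $\bar g=\hat g$ and $g'=g_n$. By Lemmas 1 and 2 and Hölder's inequality, the second term is $o(A^{-2})$ in $L^r(P_n\otimes\omega)$. The first term has normalized risk $A^{2r}E\int|g^*-g_n|^r\bar v$. By (12) and Lemma 1(a), we may replace $\bar v$ by $v$. ∎

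### 3.4 The minimax risk

Lemmas 3 and 6 involve the same quantity $C(\delta)$. Together they give the main result.

**Theorem 1.** *Let $1\le r<d+1$. The limit $C_{d,r}=\lim_{\delta\to0}C(\delta)$ exists, is finite and positive, and depends only on $d$ and $r$. Under Assumptions 1–3 the following hold.*

*(a) For every $P=(\Psi,\varphi)\in\mathcal P$ and every sequence $\varepsilon_n$ with $n^{2/(d+1)}\varepsilon_n\to\infty$,*

$$\liminf_n\ \inf_{\hat\theta}\ \sup_{\Psi'}R_n(\hat\theta,(\Psi',\varphi))\ge C_{d,r}\int\sigma^r\omega ,$$

*where the supremum is over $(\Psi',\varphi)\in\mathcal P$ with $\Psi'$ within Hausdorff distance $\varepsilon_n$ of $\Psi$.*

*(b) There is one sequence of estimators $\theta_n^*$, depending only on $p,q,r,\omega$ and $\mathcal F$, such that for every $P\in\mathcal P$ and every sequence $P_n\to P$,*

$$\limsup_nR_n(\theta^*_n,P_n)\le C_{d,r}\int\sigma^r\omega .$$

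*In particular, if $\varepsilon_n\to0$ and $n^{2/(d+1)}\varepsilon_n\to\infty$, the normalized minimax risk over the ball of radius $\varepsilon_n$ around $P$ converges to $C_{d,r}\int\sigma^r\omega$, whether or not $\varphi$ is known.*

*Proof.* We first prove (a) with $(1-\delta)^rC(\delta)$ in place of $C_{d,r}$. We may assume $I(P)>0$. Apply Lemma 3 with $(1+\varepsilon)f$ in place of $f$. For $g'\in\mathcal G_n$ let $\Psi'=\Psi\cap\{w\ge g'(z)\}$.

By (ii), $\Psi'$ is the intersection of $\Psi$ with translates of half-spaces that support $\Psi$ at interior points of $\mathcal B$. These half-spaces are free disposable, so $\Psi'\in\mathcal T$. By (i), $\Psi'$ is within $cA^{-2}$ of $\Psi$.

The Poisson process has $(1+\varepsilon+o(1))n$ points on average. Except with exponentially small probability, it therefore supplies $n$ iid observations from $(\Psi',\varphi)$.

Given an estimator $\theta^*$ of the scores with values in $[0,1]$, solve (4) for $g^*$, taking $\bar g=g$. The solution may depend on the position $t$ along the ray. By Jensen's inequality, averaging it over $t$ with weight $\omega\beta^{1-r}t^{-p}$ does not increase its loss. The second term of (5) is $o(A^{-2})$ in $L^r(\omega)$, uniformly over $\mathcal G_n$. So Lemma 3 bounds the risk of $\theta^*$ from below. Letting $\varepsilon\to0$ gives the bound

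$$(1-\delta)^rC(\delta)\,I(P).\tag{14}$$

The numbers $C(\delta)$ do not depend on the model. Take a model with $I(P)>0$, for example with $\varphi=1$ and a spherical piece of frontier. DEA has bounded normalized risk near $P$, by Lemmas 1 and 2. So (14) shows that $C(\delta)$ is bounded. Put $C_*=\liminf_{\delta\to0}C(\delta)$.

We next prove (b) with $C_*$. Exhaust $\mathcal P$ by compact sets $\mathcal P_j$, each in the interior of the next. The constants in Lemma 6 are locally uniform. Hence we can choose $\delta_j\to0$, and then $L_j$, so that the right side of (10) is at most $(C_*+1/j)I_{\delta_j}(P)+1/j$ on $\mathcal P_j$.

There is $n_j$ such that, for all $n\ge n_j$ and $P'\in\mathcal P_j$, some $P''\in\mathcal P_j$ within $1/j$ of $P'$ satisfies

$$R_n(\theta^*_{\delta_j,L_j},P')\le(C_*+1/j)\,I_{\delta_j}(P'')+2/j .$$

Otherwise a convergent sequence of counterexamples would contradict Lemma 6. Take $n_j$ increasing, and let $\theta_n^*=\theta^*_{\delta_j,L_j}$ for $n_j\le n<n_{j+1}$.

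It remains to see that $\limsup I_\delta(P'')\le I(P)$ as $P''\to P$ and $\delta\to0$. Apply Lemma 5 to the functions $g''+\delta|z|^2$, with $H=\det(g_2''+\delta\,\mathrm{Id})$. The weights converge boundedly almost everywhere by Lemma 1, and the functions $H^\alpha$ are bounded in $L^{1/\alpha}$. This proves the claim, and hence (b) with $C_*$.

Finally, compare (b) with (14) at a model with $I(P)>0$. This gives $0<(1-\delta)^rC(\delta)\le C_*$ for every $\delta$. Therefore $C(\delta)\to C_*>0$, and both assertions follow. ∎

The theorem also gives global minimax risks. Let $\mathcal P_0\subset\mathcal P$ be compact, and suppose that $I$ has the same supremum over $\mathcal P_0$ as over its interior. Then the normalized minimax risk over $\mathcal P_0$ converges to $C_{d,r}\max_{\mathcal P_0}I$.

The range of $r$ cannot be extended beyond $d+1$. Add to $\Psi$ a point just outside the frontier, on a ray through $\{\omega>0\}$, and take the smallest technology containing both. It is close to $\Psi$ and has a conical vertex. Cutting off this vertex at depth $n^{-1/d}$ removes probability $O(1/n)$, so the two technologies cannot be distinguished consistently. Their scores differ by order $n^{-1/d}$ on a set of volume of order $n^{-m/d}$. The normalized minimax risk on any fixed neighborhood is thus at least of order $n^{2r/(d+1)-(m+r)/d}$, which diverges for $r>d+1$. We leave the case $r=d+1$ open.

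## 4 Comparison with DEA

Jeong (2004) estimates $\kappa$ from two ingredients. The density is estimated by a count in a region of size $b_1$ at the estimated frontier. The matrix $g_2$ is estimated by a least squares quadratic fit to the convex hull over a cube of side $b_2$. With $EZ$ in place of his Monte Carlo approximation, the bias-corrected estimator is

$$\hat\theta_{\rm BC}=\hat\theta_{\rm DEA}-A^{-2}\,\hat\kappa\,EZ/|x| .$$

We take deterministic bandwidths with $b_i\to0$ and $Ab_i\to\infty$.

**Theorem 2.** *(a) $C_{d,1}<EZ$ for every $d\ge2$.*

*(b) Let $P\in\mathcal P$, and suppose, as in Jeong (2004), that $\theta$ has a continuous positive definite Hessian near $\mathcal E$. Then*

$$\liminf_nR_n(\hat\theta_{\rm DEA},P)\ge E(Z^r)\,I(P).$$

*Moreover, there are $P_n\to P$ such that*

$$R_n(\hat\theta_{\rm DEA},P_n)\to0,\qquad\liminf_nR_n(\hat\theta_{\rm BC},P_n)\ge(EZ)^r\,I(P).$$

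*Hence, for $r=1$, neither estimator attains the bound of Theorem 1 at such a $P$.*

*Proof of (a).* Let $K$ be the unit ball, $g$ its lower boundary, and $D$ a small cube around 0. Let $f=1$ on the whole epigraph of $g$, and $v=1$. Take $g'\in\mathcal G_n$ from Lemma 3, and fix $z\in D$. Let $Y_\lambda$ be the error at $z$ of the lower convex hull of a Poisson process of intensity $\lambda$ above $g'$. Put $Y=Y_n$ and $\mu=EY$.

We first improve on the hull by a fixed factor. A vertical stretch by a factor $j\ge1$ about a supporting plane at $z$ maps the epigraph into itself. A dilation by $2^{1/d}$ about $(z,g'(z))$ maps it onto a larger set. Hence, in the stochastic order,

$$Y_{\lambda/j}\le jY_\lambda,\qquad Y_{\lambda/2}\ge2^{1/d}Y_\lambda .$$

The first inequality and the superposition of $j$ independent processes give, for integers $j$,

$$\Pr(Y>js)\le\Pr(Y_{jn}>s)\le\Pr(Y>s)^j.\tag{15}$$

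Taking $s=2\mu$ gives $EY^2\le c\mu^2$. Summing over $j$ gives $\Pr(Y\le s)\le s/\mu$.

Let $X\ge0$ be the observable rise of the hull at $z$ when each point is deleted with probability $1/2$. Then $EX\ge(2^{1/d}-1)\mu$ and $EX^2\le c\mu^2$. For $0<t<1$, the event $tX>Y$ implies that $Y\le\sqrt t\,\mu$ or $X>\mu/\sqrt t$. By the Cauchy–Schwarz inequality,

$$E|Y-tX|=\mu-tEX+2E(tX-Y)_+\le\{1-(2^{1/d}-1)t+ct^{5/4}\}\mu .$$

For a small fixed $t$ this is at most $(1-c_0)\mu$, where $c_0>0$ depends only on $d$. By Lemma 3, applied to the hull minus $tX$, it now suffices to show that along every sequence $g'\in\mathcal G_n$,

$$\limsup_nA^2\int_DEY\,dz\le EZ\int_D\kappa\,dz.\tag{16}$$

Put $s_0=2^{-m/(d+1)}$. For a Poisson process of intensity $n$ in $K$, the depth of the hull below a boundary point, multiplied by $A^2$, converges in law to $s_0Z$ (Jeong and Park, 2006). It is uniformly integrable, by the argument for (6). So the expected missed volume is $(1+o(1))A^{-2}s_0EZ\operatorname{area}(\partial K)$.

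By Groemer (1974), for any number of uniform points, the ball maximizes the expected fraction of volume missed by their hull. The same expression is therefore an upper bound for the volume missed in $K'=K\cap\{w\ge g'\}$.

Let $\Gamma\subset\partial K$ be compact and disjoint from the graph of $g$ over $D$. We have $K'\subset K$, with equality near $\Gamma$. So a thin layer under $\Gamma$ accounts for expected missed volume at least $(1-o(1))A^{-2}s_0EZ\operatorname{area}(\Gamma)$.

For small fixed $a$, the band $\{z\in D,\ g'\le w\le g'+a\}$ is disjoint from that layer. It contains missed volume at least $\int_D\min(Y,a)$. By (15), $E(Y-a)_+$ is exponentially small. Subtract the contribution of $\Gamma$, and let $\Gamma$ exhaust the complement of the graph. Since $s_0$ times the area of the graph equals $\int_D\kappa$, this proves (16).

*Proof of (b).* The first inequality follows from (1) and Fatou's lemma.

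Under the hypothesis, we may choose $D$ so that $g$ is twice continuously differentiable near $D$, with positive definite Hessian. Choose $\rho=\rho_n$ with $A\rho\to\infty$ and $\rho=o(\min(b_1,b_2))$. Let $l_j$ be the tangent planes of $g$ at the points of a grid of mesh $\rho$ in $D$. Put

$$\Psi_n=\Psi\cap\bigcap_j\{w\ge l_j(z)+c\rho^2\},\qquad P_n=(\Psi_n,\varphi).$$

Then $0\le g_n-g\le c\rho^2$ on $D$, and $P_n\to P$. If $c$ is large enough, $g_n$ is piecewise affine near $F$, with $O(\rho^{-m})$ convex cells of diameter $O(\rho)$.

The points within $s\rho$ of a cell boundary have volume $O(s)$. At the other points $|S(z,t)|$ is at least a constant times $(s\rho)^m$. There (6) gives $\hat g-g_n=O_p(1/(n\rho^m))=o_p(A^{-2})$. By Lemmas 1 and 2, $R_n(\hat\theta_{\rm DEA},P_n)\to0$.

Now fix $(x,y)\in\mathcal E$ and use Jeong's coordinates at that point. Locally, $\Psi_n$ contains a translate of $\Psi$ by $O(\rho^2)$. So for each fixed $u$, the hull differs from $g$ at $b_iu$ by $O_p(\rho^2+A^{-2})=o_p(b_i^2)$. After subtracting the tangent plane and dividing by $b_i^2$, the hull thus converges in probability to $u\cdot g_2u$. By convexity, the convergence is uniform on compact sets.

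The rescaled design points are asymptotically uniform, so the fitted matrix converges to $g_2$. The counting region has volume of order $b_1^d$, and $nb_1^d\to\infty$. With probability tending to one, it lies between two deterministic sets whose volumes have ratio tending to one. So the density estimate converges to $f$.

Hence $\hat\kappa/|x|$ converges in probability, under $P_n$, to the value $\sigma$ belonging to $P$. The normalized error of $\hat\theta_{\rm BC}$ therefore converges in measure to $-\sigma EZ$, and Fatou's lemma completes the proof. ∎

At a fixed smooth frontier, bias correction lowers the second moment of the limit law from $\sigma^2EZ^2$ to $\sigma^2\operatorname{Var}Z$. At nearby convex frontiers, Theorem 2 shows that the constant in the integrated squared error is at least $(EZ)^2$. Large pointwise gains of the kind seen in Jeong's simulation are therefore not locally uniform, much like the superefficiency studied by Brown, Low and Zhao (1997). The best constant that can be guaranteed under convexity alone is $C_{d,r}$. Its numerical value remains to be determined.
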